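# Learning Exact Fairness in Online Influence Maximization with Smoothed Edge Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

A diversity constraint entitles each group in a network to the influence it could generate alone with its share of the seeds. The associated reward is the total spread if every entitlement is met, and zero otherwise. We ask whether this reward can be learned online, for disjoint groups and independent cascades with edge-level feedback. In the worst case it cannot: every learner has linear regret on an eight-node network. We show that randomly perturbing the edge probabilities removes this obstruction.

Let the probabilities be uniform on an arbitrary cube of side $\sigma$. Let $\gamma>0$ bound from below, on that cube, every edge probability and every node's probability of having no live incoming edge. A single algorithm has expected regret $\tilde O(T^{2/3})$ for any number of groups, whether it plays seed sets or lotteries over them. With seed sets and a fixed number of groups, its regret is $\tilde O(T^{1/2+\varepsilon})$ for every fixed $\varepsilon>0$. The constants are polynomial in the network size, $1/\sigma$ and $1/\gamma$, for all seed budgets. The exponent $2/3$ is optimal for lotteries, and the exponent for seed sets cannot be below $1/2$. The $\tilde O(T^{2/3})$ bound also holds for two-group equity with a fixed positive tolerance. No gap, margin or Slater condition is assumed. The guarantees are statistical, and the algorithm does not run in polynomial time.

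## 1 Introduction

Influence maximization selects a few seed nodes so that a cascade started from them reaches many people (Kempe et al., 2003). Maximizing the total can leave a minority with almost nothing. Tsang et al. (2019) therefore proposed *diversity constraints*: no group should receive less than it would by leaving the network with its proportional share of the budget.

Wang et al. (2025) initiated the study of fair influence maximization when the edge probabilities must be learned. Their framework, FOIM, requires a monotone and smooth reward, and two hard constraints resist it. For diversity fairness, their gap-free regret bound contains an additive term $2|V|T$ (their Eq. (41)), which exceeds the total available reward. They exclude equity because it is not monotone. This leaves a basic question: *can a learner meet such constraints exactly and still compete with the best fair action?*

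Three obstacles stand in the way. First, the reward jumps at thresholds that are themselves unknown. A safety margin does not solve this, because a diversity constraint may be satisfiable only with equality.

Second, there are exponentially many seed sets. A random perturbation moves any one of them away from its thresholds, but a union bound over all of them gives constants exponential in the budget.

Third, the usual tools of smoothed analysis rely on independently perturbed coefficients. Here the same edge probabilities determine the objective, the constraints and the thresholds, through polynomials of high degree.

We overcome these obstacles and answer the question positively for smoothed networks with disjoint groups. The constants below are polynomial in the number of nodes, $1/\sigma$ and $1/\gamma$.

- We obtain smoothed regret $\tilde O(T^{2/3})$ for the exact diversity reward with any number of groups. The same rate holds for two-group equity, with constants polynomial in the inverse tolerance and independent of $\gamma$ (Theorem 1).
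- For seed sets and a fixed number of groups, we obtain $\tilde O(T^{1/2+\varepsilon})$. Polynomially many cascades then identify an *exactly optimal, exactly fair* seed set with high probability, whenever a fair set exists (Theorem 2).
- We prove lower bounds of $\Omega(T)$ without smoothing, $\Omega(\sqrt T)$ for smoothed seed sets and $\Omega(T^{2/3})$ for smoothed lotteries. For lotteries, the dependence on $\gamma$ cannot be removed (Theorem 3).
- The proofs rest on two tools: a margin lemma for multi-affine constraints whose bound does not depend on the number of actions, and an isolation lemma for independent cascades.

## 2 Related Work

**Fair influence maximization.** The diversity reward is due to Tsang et al. (2019), and the equity notion to Farnadi et al. (2020). Becker et al. (2022) introduced lotteries over seed sets to this area. Becker et al. (2023) proved that maximizing spread under demographic parity is inapproximable. These papers take the probabilities as known. He & Kempe (2014) and Chen et al. (2016b) study interval uncertainty without fairness, and our algorithm uses a robust optimization step of that kind.

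**Online influence maximization.** The standard analyses require monotone, smooth rewards (Chen et al., 2016a; Wang & Chen, 2017; Wen et al., 2017; Liu et al., 2022). Recent work treats general stochastic optimization under semi-bandit feedback, with monotonicity (Zhuo & Nagarajan, 2026) and beyond it (Harada et al., 2026). Theorem 3(a) shows that no sublinear worst-case guarantee can cover the diversity reward. Manupriya et al. (2025) consider bandits in which each agent is entitled to a fraction of an unknown optimum. They allow shortfalls and charge them by size, whereas here any shortfall forfeits the round.

**Smoothed analysis.** The model follows Spielman & Teng (2004). The closest technical precedent is Beier & Vöcking (2006). They extend the isolation lemma of Mulmuley et al. (1987) to objective and feasibility gaps in binary linear programs with perturbed coefficients. Röglin & Teng (2009) bound the number of near-optimal solutions in that model. Our Lemmas 1, 6 and 8 pursue the same goals when only the probabilities underlying the expectations are perturbed. Smoothed bandit analyses, such as Kannan et al. (2018) and Sivakumar et al. (2022), perturb contexts instead.

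## 3 Background

**Influence maximization.** Let $G=(V,E)$ be a known simple directed graph with $n$ nodes and $m\ge1$ edges. Edge $e$ is *live* independently with probability $\mu_e$, and a seed set activates the nodes it reaches along live edges. The groups $C_1,\dots,C_g$ partition $V$. Let $E_j$ be the set of edges inside $C_j$, and $E_0$ the set of edges between groups. Write $\mathrm{in}(v)$ for the edges entering $v$, and $\mathrm{cut}(S)$ for the edges from $S$ to $V\setminus S$.

A *seed set* is a nonempty set of at most $K\le n$ nodes. The actions are either all seed sets or all *lotteries*, meaning distributions over seed sets. Let $I_j(a,\mu)$ be the expected number of nodes of $C_j$ activated by action $a$, and let $I=\sum_jI_j$. These functions are *multi-affine* in $\mu$, that is, affine in each coordinate. Their partial derivatives lie in $[0,n]$. Hence, on the $\ell_\infty$ ball $B(\mu,\delta)$, the spread differs from $I(a,\mu)$ by at most $nm\delta$. Balls of probability vectors are intersected with $[0,1]^E$.

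**Online learning.** In round $t$ the learner plays $a_t$, a fresh cascade occurs, and the states of all edges leaving active nodes are revealed. For a reward function $r_\mu$, put $\mathrm{OPT}(\mu)=\sup_a r_\mu(a)$ and

$$\mathrm{Reg}_T(\mu)=\mathbb E\sum_{t=1}^T\big(\mathrm{OPT}(\mu)-r_\mu(a_t)\big).$$

**Smoothed networks.** An adversary chooses an axis-parallel cube $Q\subset(0,1)^E$ of side $\sigma$. Then $\mu$ is drawn uniformly from $Q$, once. The *smoothed regret* is $\mathbb E_\mu\mathrm{Reg}_T(\mu)$. We fix $\gamma>0$ such that

$$\mu_e\ge\gamma\quad\text{and}\quad\prod_{f\in\mathrm{in}(v)}(1-\mu_f)\ge\gamma\qquad\text{for all }\mu\in Q,\ e\in E,\ v\in V.\tag{1}$$

Every cube has such a $\gamma$. It is inverse polynomial if, for example, the probabilities lie in $[n^{-O(1)},1/2]$ and sum to $O(\log n)$ over the edges entering each node.

The symbol $\lesssim$ hides a polynomial in $n$, $1/\sigma$, $1/\gamma$, and the logarithms of $T$ and of inverse radii such as $1/\delta$. Its degree is an absolute constant unless stated otherwise. All sets below are semialgebraic, and hence measurable.

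## 4 The Certify-then-Commit Framework

### 4.1 Fairness Constraints

For both notions below, $r_\mu(a)=I(a,\mu)$ if $a$ is fair at $\mu$, and $r_\mu(a)=0$ otherwise.

**Diversity fairness.** Let $k_j=\lceil K|C_j|/n\rceil$. Let $b_j(\mu)$ be the largest expected spread of $k_j$ seeds in the induced graph $G[C_j]$. It depends only on the coordinates in $E_j$. An action is fair if

$$D_j(a,\mu):=I_j(a,\mu)-b_j(\mu)\ge0\qquad\text{for every }j.$$

We do not assume that a fair action exists.

**Equity.** For two groups and a tolerance $\tau\in(0,1)$, an action is fair if

$$\left|\frac{I_1(a,\mu)}{I(a,\mu)}-\frac{|C_1|}{n}\right|\le\tau .$$

### 4.2 Algorithm

A *sweep* consists of $n$ rounds in which each node is seeded alone once.

> **Algorithm 1: Certify-then-Commit.** For $N=1,2,4,\dots$, until round $T$:
>
> 1. Continue sweeping until $N$ sweeps have been completed in total.
> 2. Let $\hat\mu_e$ be the fraction of the $N$ rounds seeding the tail of $e$ in which $e$ was live. Set $\delta_N=\sqrt{\ln(2mT^2)/(2N)}$.
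> 3. If some action $a$ satisfies $\mathrm{OPT}(\mu')-r_{\mu'}(a)\le N/T$ for all $\mu'\in B(\hat\mu,\delta_N)$, play $a$ in all remaining rounds.

The algorithm does not use $Q$, $\sigma$ or $\gamma$. Its exploration rounds need not be fair, and they are charged in full.

Step 3 is decidable but not efficient, and it asks for more than FOIM's offline oracle does. Some computational hardness is inherent in the reward. With one group, earning any positive diversity reward means solving influence maximization exactly, which is NP-hard.

## 5 Theoretical Analysis

Define the loss caused by knowing $\mu$ only to precision $\delta$:

$$L_\delta(\mu)=\inf_a\ \sup_{\mu'\in B(\mu,\delta)}\big(\mathrm{OPT}(\mu')-r_{\mu'}(a)\big).$$

The following properties take the place of monotonicity and bounded smoothness. We will prove them rather than assume them.

**Condition 1.** *For $\mu$ uniform on $Q$ and all $\delta>0$:*

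- ***Average stability.*** $\mathbb E L_\delta(\mu)\lesssim\delta$.
- ***Exact stability with exponent $\beta$.*** $\Pr[L_\delta(\mu)>0]\lesssim\delta^\beta$.

### 5.1 Tools

The four lemmas in this subsection are proved in Appendices A.1–A.4. The first says that, at most points, if some action is nearly feasible then some action is robustly feasible.

**Lemma 1 (Margin lemma).** *Let $y$ be uniform on a cube $Q'\subset\mathbb R^d$ of side $s$. Split the coordinates into sets $F$ and $H$, and fix $\Lambda\ge1$. Write $y\preceq y'$ if $y'_f-y_f\ge\Lambda\|y'_F-y_F\|_\infty$ for all $f\in H$. Suppose that each action $a$ in a semialgebraic family has*

- *a set $A_a\subseteq Q'$ that is upward closed in $Q'$ under $\preceq$, and*
- *a multi-affine function $D_a$ that is nondecreasing on $Q'$ in each coordinate of $H$.*

*Call $a$ available if $y\in A_a$. Outside an event of probability $O\big(d^4\Lambda^2(\delta/s)\log(2+s/\delta)\big)$, we have $B(y,\delta)\subseteq Q'$ and the following implication. If some available action has $D_a\ge0$ somewhere in $B(y,\delta)$, then some available action has $D_a\ge0$ everywhere in $B(y,\delta)$.*

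Take one action and $H=\emptyset$. We find that, for any multi-affine $D$, the indicator of $D\ge0$ is constant on $B(y,\delta)\subseteq Q'$ except with probability $\lesssim\delta/s$. We call this the *sign rule*.

**Lemma 2 (Localization).** *Let $\Pi$ be a property of subsets of $Q$ that passes to smaller subsets, and let $0<\beta\le1$. Suppose that $\Pr[B(\mu,s)\cap Q\text{ lacks }\Pi]\lesssim s^\beta$ for all $s>0$. Let $Y\in[0,n]$ satisfy $\mathbb E[Y\mid\mu\in Q']\lesssim\delta/s$ for every cube $Q'\subseteq Q$ that has $\Pi$ and side $s\ge\delta$. Then $\mathbb EY\lesssim\delta^\beta$.*

The next lemma gives directions in which the influence of all seed sets can be controlled at once. For $e=(v,w)$, set

$$h_e=\mathbf 1_e-\gamma^{-2}\mathbf 1_{\mathrm{in}(v)}\in\mathbb R^E.$$

**Lemma 3 (Monotone directions).** *The following hold on $Q$.*

*(a) If $e\in\mathrm{cut}(S)$, then along $h_e$ every $I_j(S,\cdot)$ is nondecreasing and $I(S,\cdot)$ grows at rate at least $\gamma$. If $e\notin\mathrm{cut}(S)$, then every $I_j(S,\cdot)$ is nonincreasing along $h_e$.*

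*(b) Let $\Lambda=nm/\gamma^2$. Suppose that $\mu,\mu'\in Q$ agree on $E_j$, and that $\mu'_f-\mu_f\ge\Lambda\max_{e\notin E_0}|\mu'_e-\mu_e|$ for all $f\in E_0$. Then $D_j(a,\mu')\ge D_j(a,\mu)$ for every action $a$.*

For $W\subseteq E$, let $p^W_v(\mu)$ be the probability that $v$ is reachable along live edges from the head of a live edge of $W$, the head itself included. This function is multi-affine. Order the nodes by increasing $p_v^W$, breaking ties by index, and call this the *$W$-order*.

**Lemma 4 (Canonical sets).** *Let $\mathrm{cut}(S)=W$. Form $S'$ from the tails of $W$ by adding, in each group, the earliest other nodes in the $W$-order until $|S'\cap C_j|=|S\cap C_j|$. Then $I_j(S',\mu)\ge I_j(S,\mu)$ for all $j$.*

### 5.2 Fairness Analysis

For a family of actions, define

$$\mathrm{OPT}^+(\mu)=\sup\{I(a,\mu):a\text{ is fair somewhere in }B(\mu,\delta)\},$$
$$\mathrm{OPT}^-(\mu)=\sup\{I(a,\mu):a\text{ is fair everywhere in }B(\mu,\delta)\},$$

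with $\sup\emptyset=0$. For the family of all actions,

$$L_\delta\le\mathrm{OPT}^+-\mathrm{OPT}^-+2nm\delta.\tag{2}$$

To bring the objective into Lemma 1 we use a *level coordinate*. On a cube of side $s\le1$, add an independent coordinate $\zeta$, uniform on $[0,s]$, and put $x=n(1-\zeta/s)$. Then

$$\mathbb E[\mathrm{OPT}^+-\mathrm{OPT}^-]=n\Pr[\mathrm{OPT}^-<x<\mathrm{OPT}^+].\tag{3}$$

Raising $\zeta$ by $mt$ lowers $x$ by at least $nmt$. It therefore preserves the inequality $I(a,\mu)\ge x$ against any change of at most $t$ in each edge probability.

**Equity.** This case needs only the margin lemma.

**Lemma 5.** *The two-group equity reward has average stability, for seed sets and for lotteries. The hidden factor is polynomial in $1/\tau$ and does not depend on $\gamma$.*

*Proof.* Since $I\ge1$ and $0\le\partial_eI_1\le\partial_eI$, we have $|\partial_e(I_1/I)|\le n$. Split $Q$ into equal cubes whose side $s$ is at most $\tau/(nm)$ and at least $\frac12\min\{\sigma,\tau/(nm)\}$.

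On each cube the ratio $I_1/I$ varies by at most $\tau$. A given action can thus violate at most one side of the constraint there. Its fairness on that cube is a single multi-affine inequality $D_a\ge0$.

Apply Lemma 1 with $F=E$, $H=\{\zeta\}$, $\Lambda=m$ and $A_a=\{I(a,\mu)\ge x\}$. The probability in (3) is $\lesssim\delta/s$, and (2) completes the proof. ∎

The last step applies to any single constraint on the expectation of a function of the live-edge graph, whether or not that function is monotone.

**Diversity fairness.** The thresholds $b_j$ are maxima of exponentially many polynomials. We first show that each usually coincides with one polynomial near $\mu$.

**Lemma 6 (Isolation).** *For any $1\le k\le n$, except with probability $\lesssim\delta$, a single $k$-set maximizes $I(\cdot,\mu')$ among $k$-sets for all $\mu'\in B(\mu,\delta)\cap Q$.*

*Proof.* Treat $V$ as one group.

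**P1 – The cut is isolated.** For an edge $e$ such that both families of $k$-sets below are nonempty, let

$$\Phi_e(\mu)=\max_{S:\,e\in\mathrm{cut}(S)}I(S,\mu)-\max_{S:\,e\notin\mathrm{cut}(S)}I(S,\mu).$$

By Lemma 3(a), $\Phi_e$ grows at rate at least $\gamma$ along $h_e$. Put $\Delta=2nm\delta$. Translation by $(3\Delta/\gamma)h_e$ sends each point of $\{\Phi_e\ge-\Delta\}$ into $\{\Phi_e>\Delta\}$ or out of $Q$. Comparing volumes gives

$$\Pr[|\Phi_e|\le\Delta]\le\frac{3\Delta\|h_e\|_1}{\gamma\sigma}\lesssim\delta .$$

A set that is optimal somewhere in $B(\mu,\delta)$ is within $\Delta$ of optimal at $\mu$. So, except with probability $\lesssim\delta$, all sets that are optimal somewhere in $B(\mu,\delta)\cap Q$ have the same cut.

**P2 – The cut determines an optimum.** Consider a cube of side $s$ on which all optimal sets have the same cut $W$. Apply the sign rule to the differences $p_v^W-p_{v'}^W$. Except with conditional probability $\lesssim\delta/s$, the ball $B(\mu,\delta)$ lies in this cube and the $W$-order is constant on it. The canonical set of Lemma 4 is then optimal throughout the ball. Lemma 2 finishes the proof. ∎

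Condition (1) passes to induced subgraphs. Applying Lemma 6 to each $G[C_j]$ gives

$$\Pr[\text{some }b_j\text{ is not multi-affine on }B(\mu,\delta)\cap Q]\lesssim\delta.\tag{4}$$

**Lemma 7.** *For the diversity reward, $\mathbb E[\mathrm{OPT}^+-\mathrm{OPT}^-]\lesssim\delta$. This holds for the family of all lotteries and, uniformly, for every family of seed sets. In particular, average stability holds.*

*Proof.* By (4) and Lemma 2, it suffices to prove a bound $\lesssim\delta/s$ on a cube $Q'$ of side $s$ where every $b_j$ is multi-affine.

Let $\Lambda=nm/\gamma^2$ and $\delta_1=(\Lambda+1)\delta$. We may assume $s\ge4\delta_1$, since otherwise the bound is trivial. Discarding probability at most $2m\delta_1/s$, condition on $\mu$ lying in the concentric cube of side $s-2\delta_1$. Add a level coordinate to this cube.

**P1 – Separating the groups.** Let $B_j(\mu)\subseteq Q'$ consist of the points that differ from $\mu$ by at most $\delta_1$ on $E_0\cup E_j$ and agree with $\mu$ elsewhere. Call $a$ *$j$-possible* if $D_j(a,\cdot)\ge0$ somewhere on $B_j(\mu)$. Call it *$j$-certain* if this holds everywhere on $B_j(\mu)$.

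Given $\mu'\in B(\mu,\delta)$, let $\mu^\pm$ equal $\mu'$ on $E_j$, equal $\mu'\pm\Lambda\delta$ on $E_0$, and equal $\mu$ elsewhere. Both points lie in $B_j(\mu)$, and Lemma 3(b) gives

$$D_j(a,\mu^-)\le D_j(a,\mu')\le D_j(a,\mu^+).$$

An action that is fair somewhere in $B(\mu,\delta)$ is therefore $j$-possible for all $j$. An action that is $j$-certain for all $j$ is fair throughout $B(\mu,\delta)$.

**P2 – Securing one group at a time.** Let $\mathcal E_i$ be the event that some action has $I(a,\mu)\ge x$, is $j$-certain for $j\le i$, and is $j$-possible for $j>i$. By P1, the event in (3) is contained in $\mathcal E_0\setminus\mathcal E_g$.

Fix $i\ge1$, and condition on the coordinates in $E_j$ for all groups $j\ne i$. Apply Lemma 1 with radius $\delta_1$, $F=E_i$, $H=E_0\cup\{\zeta\}$ and $D_a=D_i(a,\cdot)$. Let $A_a$ be the set where $I(a,\mu)\ge x$ and $a$ is $j$-certain for $j<i$ and $j$-possible for $j>i$.

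We check the hypotheses. The function $D_a$ is multi-affine. It is nondecreasing in $H$ because $b_i$ does not depend on those coordinates. A move upward under $\preceq$ preserves $I(a,\mu)\ge x$, since $\Lambda\ge m$. For $j\ne i$, the move translates $B_j(\mu)$ by a vector to which Lemma 3(b) applies. It thus preserves both $j$-possibility and $j$-certainty, so $A_a$ is upward closed.

Lemma 1 gives $\Pr[\mathcal E_{i-1}\setminus\mathcal E_i]\lesssim\delta/s$. Sum over the $g\le n$ groups and use (3). ∎

**Exact optima.** For seed sets we can show more: the optimal fair set itself is stable. The difficulty is that the directions $h_e$ move the thresholds. We use directions that move only one threshold, so that any two points are comparable.

**Lemma 8.** *Fix $g$ and an integer $R\ge2$. For seed sets, the diversity reward has exact stability with exponent $\beta=1-1/R$. The hidden polynomial has degree $O(Rg)$.*

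*Proof.* Put $\omega=\delta^{1/R}$. We may assume $4nm\delta\le\omega<1$, since otherwise the claim is trivial. Call $X\subseteq E$ a *test set* if it consists of $R+1$ edges whose tails lie in one group. Call $\mu\in Q$ *$X$-ambiguous* if, for every $Z\subseteq X$, some seed set $S$ is fair at $\mu$ and satisfies

$$\mathrm{cut}(S)\cap X=Z,\qquad I(S,\mu)\ge\mathrm{OPT}(\mu)-2\omega .$$

**P1 – Ambiguity is rare.** Let the tails of $X$ lie in $C_j$. For $t\in\mathbb Z^X$, put $w_t=(3\omega/\gamma)\sum_{e\in X}t_eh_e$. This vector is supported on $E_0\cup E_j$, so it changes no threshold except $b_j$.

Suppose that $\mu$ and $\mu'=\mu+w_t$ are both ambiguous, where $t\ne0$ and $\sum_et_e=0$. Exchanging the points and negating $t$ if necessary, assume $b_j(\mu')\le b_j(\mu)$. Take the set $S$ supplied at $\mu$ for $Z=\{e:t_e>0\}$, which is nonempty.

By Lemma 3(a), moving from $\mu$ to $\mu'$ decreases no $I_i(S,\cdot)$ and increases $I(S,\cdot)$ by at least $3\omega$. Hence $S$ is fair at $\mu'$, and $\mathrm{OPT}(\mu')\ge\mathrm{OPT}(\mu)+\omega$. In either order, the two optimal values differ by at least $\omega$.

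Let $M=\lfloor\sigma\gamma^3/(6Rm\omega)\rfloor$. Consider the $M^R$ vectors $t$ with sum zero whose first $R$ entries lie in $\{0,\dots,M-1\}$. They satisfy $\|w_t\|_\infty\le\sigma/m$. The translates of the ambiguous set by $-w_t$ therefore lie in a cube of side $(1+2/m)\sigma$, whose volume is at most $8\sigma^m$. Since $\mathrm{OPT}\in[0,n]$, no point belongs to more than $n/\omega+1$ of these translates. Thus

$$\Pr[\mu\text{ is }X\text{-ambiguous}]\le8(n/\omega+1)M^{-R}\lesssim\omega^{R-1}=\delta^\beta .$$

If $M=0$, the final bound is trivial.

**P2 – Few cuts are optimal near $\mu$.** Apply Lemma 7 and Markov's inequality to the family of all seed sets. Do the same for each family $\{S:\mathrm{cut}(S)\cap X=Z\}$, where $X$ is a test set and $Z\subseteq X$. There are at most $(2m)^{R+1}+1$ families. Except with probability $\lesssim\delta/\omega+\delta^\beta=2\delta^\beta$, every family has $\mathrm{OPT}^+-\mathrm{OPT}^-\le\omega/2$, and $\mu$ is not ambiguous for any test set. Assume this event.

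Call $S$ a *candidate* if it is fair and optimal somewhere in $B(\mu,\delta)\cap Q$. Using the family of all seed sets, a candidate satisfies

$$I(S,\mu)\ge\mathrm{OPT}^-(\mu)-2nm\delta\ge\mathrm{OPT}(\mu)-\omega .$$

Now use the family with $Z=\mathrm{cut}(S)\cap X$. Its $\mathrm{OPT}^+$ is at least $I(S,\mu)\ge1$. It therefore contains a set that is fair at $\mu$ and has spread at least $\mathrm{OPT}(\mu)-2\omega$.

If the cuts of the candidates realized every subset of a test set $X$, then $\mu$ would be $X$-ambiguous. So they shatter no test set. Any $Rg+1$ edges contain a test set. The Sauer–Shelah lemma states that a family of subsets of an $m$-set which shatters no set of size $d+1$ has at most $(m+1)^d$ members. The candidates thus have at most $(m+1)^{Rg}$ distinct cuts.

**P3 – From few cuts to one optimum.** Consider two properties of a region, both inherited by subregions.

- $\Pi_1$: every $b_j$ is multi-affine on the region, and the sets that are fair and optimal somewhere in it have at most $(m+1)^{Rg}$ cuts.
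- $\Pi_2$: every $b_j$ is multi-affine on the region, and some list of at most $(m+1)^{Rg}(n+1)^g$ seed sets contains a maximizer of $r_{\mu'}$ for each $\mu'$ in it.

By P2 and (4), $B(\mu,\delta)\cap Q$ lacks $\Pi_1$ with probability $\lesssim\delta^\beta$, for every $\delta$.

On a cube of side $s$ with $\Pi_1$, the sign rule makes all the relevant $W$-orders constant on $B(\mu,\delta)$, except with probability $\lesssim\delta/s$. Lemma 4 then gives $\Pi_2$ on that ball: list one canonical set for each cut and each vector of group counts. Where no fair set exists, every set is a maximizer. By Lemma 2, $B(\mu,\delta)\cap Q$ lacks $\Pi_2$ with probability $\lesssim\delta^\beta$.

On a cube with $\Pi_2$, apply the sign rule to $D_j(S,\cdot)$ and $I(S,\cdot)-I(S',\cdot)$ for all listed sets $S,S'$. Except with probability $\lesssim\delta/s$, the ball $B(\mu,\delta)$ lies in the cube and all these signs are constant on it. One listed set then maximizes the reward throughout the ball, so $L_\delta(\mu)=0$. A final use of Lemma 2 proves the claim. ∎

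### 5.3 Regret Analysis

**Theorem 1 (Any number of groups).** *For the diversity reward with disjoint groups, any budget $K$, and either seed sets or lotteries, Algorithm 1 has smoothed regret at most*

$$\mathrm{poly}(n,1/\sigma,1/\gamma,\log T)\cdot T^{2/3}.$$

*For two-group equity, the same holds with $1/\tau$ in place of $1/\gamma$.*

**Theorem 2 (Seed sets and a fixed number of groups).** *Fix $g$ and $\varepsilon\in(0,1/2)$. For the diversity reward with $g$ disjoint groups, seed sets and any budget $K$, Algorithm 1 has smoothed regret at most*

$$\mathrm{poly}(n,1/\sigma,1/\gamma,\log T)\cdot T^{1/2+\varepsilon},$$

*where the polynomial has degree $O(g/\varepsilon)$. Moreover, $\mathrm{poly}(n,1/\sigma,1/\gamma,1/\eta)$ cascades suffice to output an exact maximizer of $r_\mu$ with probability at least $1-\eta$ over $\mu$ and the cascades.*

*Proof of both theorems.* By Hoeffding's inequality, with probability at least $1-1/T$ we have $\|\hat\mu-\mu\|_\infty\le\delta_N$ in every phase. The complementary event contributes at most $n$ to the regret.

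On this event, suppose that the last phase begun is phase $N$. Exploration costs at most $n^2N$, and commitment costs at most $N$. Also, $B(\hat\mu,\delta_N)\subseteq B(\mu,2\delta_N)$ in every phase. So phase $2N$ begins only if $L_{2\delta_N}(\mu)\ge N/T$. Summing over powers of two,

$$\mathbb E_\mu\mathrm{Reg}_T\le n+(n^2+1)\Big(1+\sum_{N\le T}2N\Pr[L_{2\delta_N}\ge N/T]\Big).$$

By Lemma 5 or Lemma 7 and Markov's inequality, each summand is $\lesssim\min\{N,T/\sqrt N\}\le T^{2/3}$. This proves Theorem 1.

By Lemma 8, each summand is also $\lesssim N^{1-\beta/2}\le T^{1/2+1/(2R)}$. Taking $R=\lceil1/\varepsilon\rceil$ gives the regret bound of Theorem 2.

For identification, use Lemma 8 with $R=2$ to choose an inverse-polynomial $\delta$ with $\Pr[L_{2\delta}>0]\le\eta/2$. Perform $\lceil\ln(4m/\eta)/(2\delta^2)\rceil$ sweeps, so that $\|\hat\mu-\mu\|_\infty\le\delta$ with probability at least $1-\eta/2$. Output a set that is optimal throughout $B(\hat\mu,\delta)$, if there is one. ∎

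## 6 Lower Bounds

**Theorem 3.** *For the diversity reward, the following hold for every learner, even one that knows $Q$.*

*(a) There is an eight-node network with two groups on which $\sup_{\mu\in[0.4,0.6]^E}\mathrm{Reg}_T(\mu)\ge T/2$, for seed sets and for lotteries.*

*(b) On that network, with $Q=[0.4,0.6]^E$, the smoothed regret is $\Omega(\sqrt T)$.*

*(c) There is a fixed network with three groups on which, with $Q=[0.4,0.6]^E$, the smoothed regret for lotteries is $\Omega(T^{2/3})$.*

*(d) There is a constant $c>0$ such that, for infinitely many $n$, some network with three groups, $K=2$ and $Q=[0.6,0.7]^E$ has smoothed regret $\Omega(T)$ for lotteries at all horizons $T\le2^{cn}$.*

The proof is in Appendix A.5. Part (a) shows that the linear term in the gap-free bound of Wang et al. (2025) is unavoidable. Its network also shows that the diversity reward is not monotone in the edge probabilities, contrary to their Lemma 2.

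Parts (b) and (c) show that, for a fixed number of groups, the optimal smoothed exponent is $1/2$ for seed sets and $2/3$ for lotteries with at least three groups. The networks in (d) have $\gamma\ge0.3^n$, so Theorem 1 must depend on $1/\gamma$ at least polynomially.

## 7 Conclusion and Future Work

The exact diversity reward for disjoint groups has linear worst-case regret. After the edge probabilities are perturbed, it can be learned at a cost polynomial in $n$, $1/\sigma$ and $1/\gamma$, without monotonicity or continuity of the reward.

Several questions remain. For seed sets and an unbounded number of groups, we only know that the best exponent with polynomial constants lies between $1/2$ and $2/3$. We do not treat overlapping groups or equity among more than two groups. The polynomial factors are large, and we have not tried to reduce them.

## A Appendix

### A.1 Proof of the Margin Lemma

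Rescale each nonzero $D_a$ so that $\max_{Q'}|D_a|=1$. For $\lambda\ge0$, put

$$U_\lambda=\{y\in Q':y\in A_a\text{ and }D_a(y)\ge\lambda\text{ for some }a\}.$$

**P1 – Each $U_\lambda$ has a thin boundary.** We claim that, for every $\theta>0$,

$$\Pr[y\notin U_\lambda,\ B(y,\theta)\cap U_\lambda\ne\emptyset]\le4\Lambda d^2\theta/s.\tag{5}$$

For $e\in F$, define the cones $\mathcal K_e^\pm=\{\pm t\mathbf 1_e+u\mathbf 1_H:u\ge\Lambda t\ge0\}$. Call $U\subseteq Q'$ *$e$-conical* if each $y\in U$ has a sign for which $(y+\mathcal K_e^\pm)\cap Q'\subseteq U$.

The set $U_\lambda$ is $e$-conical. Given $y$ and a witness $a$, choose the sign with $\pm\partial_eD_a(y)\ge0$. Moving in that direction does not decrease $D_a$, because $D_a$ is affine in $y_e$. Raising the coordinates of $H$ afterwards does not decrease it either. The endpoint lies in $A_a$ by upward closure. Similarly, $U_\lambda$ is closed in $Q'$ under raising coordinates of $H$.

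Thicken a set in coordinate $e$ by replacing $U$ with $(U+[-\theta,\theta]\mathbf 1_e)\cap Q'$. Since $Q'$ is a product, this preserves $e'$-conicality for $e'\ne e$. It also preserves closure under raising coordinates of $H$.

To bound the added volume, write an $e$-conical set as $U^+\cup U^-$, where

$$U^\pm=\{y\in U:(y+\mathcal K_e^\pm)\cap Q'\subseteq U\}.$$

Each part is closed in $Q'$ under adding its own cone. Translation by $\pm\theta\mathbf 1_e+2\Lambda\theta\mathbf 1_H$ therefore sends every point of the thickened $U^\pm$ into $U^\pm$ or out of $Q'$. The fraction of $Q'$ that this translation sends out is at most $2\Lambda d\theta/s$. So thickening adds probability at most $4\Lambda d\theta/s$.

Thicken successively in all coordinates of $F$. Then thicken in all coordinates of $H$ at once. Translation by $\theta\mathbf 1_H$ shows in the same way that this last step adds at most $|H|\theta/s$. Summing proves (5).

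**P2 – A Harnack inequality.** Let $\psi$ be multi-affine, and let $\xi$ be a uniformly random vector in $\{-1,1\}^d$. The standard interpolation formula reads

$$\psi(y+\rho u)=\mathbb E\Big[\psi(y+\rho\xi)\prod_i(1+\xi_iu_i)\Big].$$

If $\psi\ge0$ on $B(y,\rho)$, it follows that, for every $y'$,

$$|\psi(y')|\le\big(1+\|y'-y\|_\infty/\rho\big)^d\,\psi(y).\tag{6}$$

**P3 – Finding a robust action.** Set $\rho=2d\delta$, $\theta=\Lambda\rho$ and $l_0=\lceil1+d\log_2(1+s/\rho)\rceil$. Exclude the event $B(y,\theta)\not\subseteq Q'$. Also exclude the events in (5) for the levels $\lambda\in\{0,1,2^{-1},\dots,2^{-l_0}\}$. Their total probability is within the stated bound.

Write $M_a=\max_{B(y,\rho)}D_a$. For each of these levels,

$$a\text{ is available and }M_a\ge\lambda\quad\Longrightarrow\quad y\in U_\lambda.\tag{7}$$

Indeed, let $y'$ attain $M_a$, and set $y''=(y'_F,\ y_H+\theta\mathbf 1)$. Then $y\preceq y''$ and $D_a(y'')\ge D_a(y')$. So $y''\in U_\lambda\cap B(y,\theta)$, which forces $y\in U_\lambda$.

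Suppose that some available action is feasible somewhere in $B(y,\delta)$. By (7) with $\lambda=0$, some available $a$ has $D_a(y)\ge0$. If $D_a$ is identically zero, we are done. Otherwise apply (6) to $\psi=M_a-D_a$, for which $\psi(y)\le M_a$. This gives

$$1=\max_{Q'}|D_a|\le2(1+s/\rho)^dM_a .$$

Thus $M_a\ge2^{-l_0}$, and (7) gives $y\in U_{2^{-l_0}}$.

Let $l\ge0$ be the least index with $y\in U_{2^{-l}}$, and let $a'$ be a witness. Then $M_{a'}\le2^{1-l}\le2D_{a'}(y)$. This follows from (7) if $l\ge1$, and from the normalization if $l=0$. For $y'\in B(y,\delta)$, inequality (6) now yields

$$M_{a'}-D_{a'}(y')\le\Big(1+\frac1{2d}\Big)^d\big(M_{a'}-D_{a'}(y)\big)\le2\big(M_{a'}-D_{a'}(y)\big)\le M_{a'} .$$

Hence $D_{a'}\ge0$ throughout $B(y,\delta)$. ∎

### A.2 Proof of Localization

We use a Whitney-type decomposition. We may assume $\delta\le\sigma$. Bisect $Q$ recursively in all coordinates, stopping at a cube when it has $\Pi$ or its side is less than $\delta$.

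A terminal cube of side $s<\sigma$ has a parent that lacks $\Pi$. That parent lies in $B(\mu,2s)$ for every $\mu$ in the terminal cube. The terminal cubes of side $s$ therefore have total probability $\lesssim s^\beta$. This is also true for $s=\sigma$, since $\lesssim$ hides powers of $1/\sigma$.

The terminal cubes of side less than $\delta$ contribute $\lesssim\delta^\beta$ to $\mathbb EY$. Each of the $O(\log(2+1/\delta))$ other side lengths contributes $\lesssim s^\beta\cdot\delta/s\le\delta^\beta$. ∎

### A.3 Proof of the Monotone Directions

By linearity, it suffices to consider a seed set $S$. An edge $e$ is *pivotal* for a node $z$ if, given the other edges, $z$ is reached exactly when $e$ is live. This event is independent of the state of $e$, and Russo's formula gives

$$\partial_eI_j(S)=\sum_{z\in C_j}\Pr[e\text{ is pivotal for }z].$$

An edge entering $S$ is never pivotal.

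For $f=(u,v)$ with $v\notin S$, let $\mathcal R_f$ be the event that a live path from $S$ reaches $u$ while avoiding $v$. It is independent of the edges entering $v$. If it occurs and the other edges entering $v$ are dead, then $f$ is pivotal for $v$. By (1),

$$\Pr[f\text{ is pivotal for }v]\ge\gamma\Pr[\mathcal R_f].\tag{8}$$

**Part (a).** Let $e=(v,w)$. If $e\in\mathrm{cut}(S)$, the edges entering $v$ have derivative zero, and (8) gives $\partial_eI\ge\gamma$. If $w\in S$, then $\partial_eI_j=0$ and the claim is immediate.

In the remaining case $v\notin S$. Fix a node $z$. Let $\mathcal F$ be the event that all of the following hold:

- no live path from $S$ reaches $z$ while avoiding $v$;
- $z$ is reachable from $v$;
- $\mathcal R_f$ occurs for some $f\in\mathrm{in}(v)$.

This event does not depend on the edges entering $v$. It occurs whenever $e$ is live and pivotal for $z$.

On $\mathcal F$, take the first $f$ for which $\mathcal R_f$ occurs. With conditional probability at least $\gamma$, all other edges entering $v$ are dead, and then $f$ is pivotal for $z$. Hence

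$$\gamma\Pr[e\text{ is pivotal for }z]\le\Pr[\mathcal F]\le\gamma^{-1}\sum_{f\in\mathrm{in}(v)}\Pr[f\text{ is pivotal for }z].$$

Summing over $z\in C_j$ shows that the derivative of $I_j$ along $h_e$ is nonpositive.

**Part (b).** Let $e$ lie inside a group other than $C_j$, and suppose that $e$ is live and pivotal for $z\in C_j$. A shortest live path from $S$ to $z$ uses $e$. It later enters $C_j$ through an edge $f\in E_0$ whose head is not in $S$, and $\mathcal R_f$ occurs. A union bound and (8) give

$$\partial_eI_j\le n\gamma^{-2}\sum_{f\in E_0}\partial_fI_j .$$

There are at most $m$ such edges $e$. So $I_j$ is nondecreasing along the segment from $\mu$ to $\mu'$, while $b_j$ is constant on it. ∎

### A.4 Proof of the Canonical Set Lemma

Let $Y_W$ be the random set of nodes reachable from the heads of the live edges of $W$. A set $S$ with cut $W$ activates exactly $S\cup Y_W$. Therefore

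$$I_j(S)=\sum_{v\in C_j}p_v^W+\sum_{v\in S\cap C_j}(1-p_v^W).$$

Any set $S'$ containing the tails of $W$ activates at least $S'\cup Y_W$. The same expression, with $S'$ in place of $S$, is thus a lower bound on $I_j(S')$. Among sets that contain the tails and have the given group counts, the canonical set maximizes this expression for every $j$. ∎

### A.5 Proof of the Lower Bounds

We use Le Cam's two-point method. For $\mu,\mu'\in[0.3,0.7]^E$, the KL divergence between the laws of the histories is at most

$$5\sum_e\mathbb E[\text{number of observations of }e\text{ under }\mu]\,(\mu_e-\mu'_e)^2 .$$

Suppose that this is at most $1/2$, and that the one-round regrets of every action under $\mu$ and $\mu'$ sum to at least $\kappa$. Pinsker's inequality then gives

$$\mathrm{Reg}_T(\mu)+\mathrm{Reg}_T(\mu')\ge\kappa T/2.\tag{9}$$

**Parts (a) and (b).** Group $C_1$ consists of two disjoint edges $(u_1,v_1)$ and $(u_2,v_2)$, with probabilities $\mu_1$ and $\mu_2$. Group $C_2$ consists of four isolated nodes, and $K=2$. Then $b_1=1+\max(\mu_1,\mu_2)$ and $b_2=1$.

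A fair action spends at least one seed on $C_2$ in expectation, and so at most one on $C_1$. If $\mu_1\ne\mu_2$, it must seed the better $u_i$ with probability one and no other node of $C_1$. In particular, raising $\mu_2$ past $\mu_1$ turns a positive reward into zero.

No action is fair both before and after exchanging $\mu_1$ and $\mu_2$, and $\mathrm{OPT}\ge2$. So (9) applies with $\kappa=2$ whenever $0<|\mu_1-\mu_2|\le(20T)^{-1/2}$. This proves (a). The event is symmetric and has probability $\Omega(T^{-1/2})$, which proves (b).

**Part (c).** The construction uses a costly observation, as in partial monitoring (Cesa-Bianchi et al., 2006). Let $K=1$, so that every $k_j=1$. Group $C_3$ consists of two hubs. The first has edges to ten leaves in $C_1$, and the second has edges to twenty leaves that form $C_2$. Group $C_1$ also contains a separate edge $(u,v)$ with probability $y$.

Let $\alpha_1\in[4,6]$ and $\alpha_2\in[8,12]$ be the sums of the probabilities leaving the two hubs. A fair lottery is supported on the hubs. If it gives weight $q$ to the first, it is fair exactly when $q\alpha_1\ge1+y$ and $(1-q)\alpha_2\ge1$. Its spread is $1+\alpha_2-q(\alpha_2-\alpha_1)$. The optimum is therefore $q=(1+y)/\alpha_1$, and $\mathrm{OPT}\ge5$.

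Compare $y\in[0.4,0.5]$ with $y'=y+\epsilon$, where $\epsilon=T^{-1/3}/10$, keeping the other probabilities fixed. An action that is fair under $y'$ loses at least $\epsilon/3$ under $y$. Every other action loses at least $5$ under $y'$. So we may take $\kappa=\epsilon/3$.

The edge $(u,v)$ is observed only when $u$ is seeded, and the lottery played in such a round is unfair. If the expected number of these rounds under $y$ exceeds $1/(10\epsilon^2)$, the regret is $\Omega(T^{2/3})$. Otherwise (9) gives total regret at least $\epsilon T/6$. Averaging over $Q$ proves (c).

**Part (d).** Let $w$ be large and $\ell=\lfloor c_0w\rfloor$, for a small constant $c_0>0$. The groups are as follows.

- $C_2$ consists of bidirected cliques $Z_1,Z_2,Z_3,Z_4$ of sizes $20w,w,w,w$. One edge, with probability $y$, goes from $Z_1$ to $Z_3$. All edges from $Z_3$ to $Z_4$ are present.
- $C_1=\{u,u'\}$. All edges from $Z_3$ to $u$ are present.
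- $C_3$ contains $w$ relay nodes, each with edges from all of $Z_1$ and to all of $Z_4$. It also contains the interior of a path with $\ell$ edges from a node of $Z_1$ to $u'$.

With $K=2$ we have $(k_1,k_2,k_3)=(1,2,1)$. Let $\pi\in[0.6^\ell,0.7^\ell]$ be the probability that the whole path is live.

Except with probability $e^{-\Omega(w)}$, every clique is strongly connected by live edges, and each complete connection above delivers a live edge to each of its targets. The expectations below thus hold up to an error $\nu=e^{-\Omega(w)}$. Choose $c_0$ so that $10\nu\le0.6^\ell$.

The thresholds are $b_1=1$, $b_3<4$ and $b_2=(21+2y)w$, the last attained by seeding $Z_1$ and $Z_2$. The pairs $(D_1,D_2/w)$ are:

| Seeds | $(D_1,\ D_2/w)$ |
|---|---|
| one in $Z_1$, one in $Z_2$ (type I) | $(y-1+\pi,\ 1-y)$ |
| one in $Z_1$, and $u'$ (type II) | $(y,\ -y)$ |
| one in $Z_1$, one in $Z_3$ | $(\pi,\ 1-2y)$ |
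| one in $Z_1$, and $u$ | $(\pi,\ -y)$ |
| any other set meeting $Z_1$ | $(\le y-0.3,\ -y)$ |
| any set missing $Z_1$ | $(\le1,\ \le-19)$ |

Put weight $q=1-y-\nu$ on a type II set and the rest on a type I set. Then $D_2\ge0$ and $D_1\ge0.6\pi-2\nu\ge0$. The relay nodes give $D_3>0$. This lottery is fair, so $\mathrm{OPT}\ge1$.

Conversely, $D_1+D_2/w$ is $O(0.7^\ell)$ for types I and II, and is at most $-0.1$ for every other set. A fair lottery therefore puts weight $O(0.7^\ell)$ on the other sets. All entries in the table are bounded, so the two constraints force its type II weight to be $1-y\pm O(0.7^\ell)$.

Since $\ell=\Theta(n)$, there is a constant $c>0$ such that, for $T\le2^{cn}$, two networks that differ only by $0.05/\sqrt T$ in $y$ have no fair lottery in common. Inequality (9) applies with $\kappa=1$. Averaging over $y\in[0.6,0.65]$ and the other probabilities gives smoothed regret $\Omega(T)$. ∎
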